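# Sharp error rates for Cook's PFC algorithm under weak moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the size of the error of the Principal Fitted Components (PFC) algorithm when all dimensions may grow. Under a fourth moment condition that allows dependent coordinates, we bound every principal angle in finite samples. With enough predictors we prove a matching lower bound for each design, signal and error distribution, and we identify the exact asymptotic constant. For errors with tail index between 2 and 4, we give a necessary and sufficient condition for consistency in terms of the leverages of the design. These results quantify the advantage of PFC over Principal Components.

## 1. Introduction and notation

Cook [8] proposed the Principal Fitted Components (PFC) algorithm as a way of letting the response guide dimension reduction, something that Principal Components (PC) does not do. Johnson [11] proved that PFC is $\sqrt n$-consistent in the following model, in which we also work.

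**Example 1.1.** *We observe $n$ vectors in $\mathbb R^p$,*
$$X_i=\mu+\Gamma\beta f_{y_i}+\sigma\epsilon_i .$$
*The $p\times d$ matrix $\Gamma$ has orthonormal columns, $d<p$, and the $d\times r$ matrix $\beta$ has rank $d$. The known matrix $F$ with rows $f_{y_i}^T$ has rank $r$ and centred columns. The errors are independent of the responses. We condition on the responses throughout, so $F$ is deterministic.*

We write $P_M$ for the orthogonal projection onto the column space of $M$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The $k$th largest eigenvalue of a symmetric matrix $M$ is $\lambda_k(M)$.

**Definition 1.2.** *Let $\mathbb X$ be the centred $n\times p$ data matrix. The PFC estimate of the span of $\Gamma$ is the span of $d$ leading eigenvectors of $\mathbb X^TP_F\mathbb X$. The PC estimate uses $\mathbb X^T\mathbb X$ instead. Let $\theta_1\le\dots\le\theta_d$ be the principal angles between the PFC estimate and the span of $\Gamma$, and put*
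$$D_\ell=\sum_{k=\ell}^d\sin^2\theta_k,\qquad D=D_1 .$$

Thus $D$ and $D_d$ are the squared Frobenius and operator norm errors. The angle $\Theta$ of [11] is at most $\theta_d$, and satisfies $\sin^2\Theta=D/d$ when the estimated basis is orthonormal.

**Definition 1.3.** *Condition A holds, with constant $\kappa\ge1$, if the vectors $\epsilon_i$ are independent with mean zero and identity covariance, and*
$$\operatorname{Var}(\epsilon_i^TB\epsilon_i)\le\kappa\|B\|_F^2\quad\text{for all symmetric }B.$$
*Condition B holds, with constants $2<q<4$ and $b\geq 1$, if the entries $\epsilon_{ij}$ are independent with mean zero and variance 1, and $\mathbb P(|\epsilon_{ij}|>x)\le bx^{-q}$ for $x>0$. If also $\mathbb P(|\epsilon_{ij}|>x)\ge x^{-q}/b$ for $x\ge1$, we say that the tail index is exactly $q$.*

Independent standardised entries with fourth moments at most $m_4$ satisfy Condition A with $\kappa=\max(2,m_4-1)$. The condition also covers dependent coordinates, for example any centred isotropic law obeying a Poincaré inequality. Assumptions of this type appear in Bai and Zhou [3].

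Johnson keeps $p,r,d$ fixed and obtains $\Theta=O_{\mathbb P}(n^{-1/2})$ in two cases. His Theorem 3.3 takes $d=r$ and independent symmetric errors with four moments. His Theorem 4.3 allows $d\le r$, but needs normal errors and distinct limiting eigenvalues. Cook and Forzani [9] proved $\sqrt n$-consistency without normality, again in fixed dimension, and Lin, Zhao and Liu [15] treated the related sliced inverse regression method with $p$ growing.

The closest results in growing dimension concern a low rank matrix observed in noise. For i.i.d. sub-Gaussian noise, Cai and Zhang [6] found the minimax rate for the largest angle. Benaych-Georges and Nadakuditi [5] and Feldman [10] computed limiting angles for fixed rank. Auddy and Yuan [2] and Vianna [18] studied the effect of the tails on rank one problems. In PFC, however, the noise is first multiplied by $P_F$, which in general destroys the independence of non-normal entries.

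Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\beta F^TF\beta^T/\sigma^2$, and define
$$s=r-d,\qquad L=p+\sqrt{ps},\qquad v_k=\lambda_k+s,\qquad \rho_k=\min\left\{1,\frac{p\,v_k}{\lambda_k^2}\right\}.$$
Our main result, Theorem 3.1, shows under Condition A that $\mathbb E\sin^2\theta_k\le C\rho_k$, with no restriction on the dimensions, the design or the eigenvalues. It also gives a matching lower bound, and conditions under which $D/\sum_k\rho_k\to1$. Unlike a minimax bound, the lower bound applies to each individual signal and error distribution. Theorem 4.2 locates the threshold for consistency under Condition B, and shows that four moments are needed in Theorem 3.1. Section 5 compares PFC with PC. Proofs are collected in Appendix A.

As in [11], the error covariance is a multiple of the identity, and we do not treat general covariances. Constants $C,c>0$, including those implicit in $O_{\mathbb P}$, depend only on the constants of the condition in force unless we say otherwise. Under Condition B they may also depend on $d$. In limit statements $\kappa,q,b$ are fixed, and everything else may vary unless specified.

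## 2. Perturbation and random matrix bounds

After rotating the basis of the span of $\Gamma$, we can write $F\beta^T/\sigma=W_0\Lambda^{1/2}$, where $\Lambda=\operatorname{diag}(\lambda_k)$ and $W_0$ has orthonormal columns. Let the $n\times s$ matrix $W$ complete $W_0$ to an orthonormal basis of the column space of $F$. Put
$$H=WW^T=P_F-P_{F\beta^T},\qquad h_i=H_{ii}.$$
These leverages satisfy $0\le h_i\le1$ and $\sum_ih_i=s$. Let $E$ have rows $\epsilon_i^T$, and set
$$U=E^TW_0,\qquad Y=\Gamma\Lambda^{1/2}+U,\qquad N=E^THE-sI,\qquad \nu=\|N\|.$$
Since $P_F=W_0W_0^T+WW^T$, we have
$$S:=\sigma^{-2}\mathbb X^TP_F\mathbb X-sI=YY^T+N. \tag{1}$$
Write $P=\Gamma\Gamma^T$, write $\widehat P$ for the projection onto the PFC estimate, and let $Q=I-\widehat P$. The columns of $\Gamma$ and $U$ are $\gamma_k$ and $u_k$. The error in direction $\gamma_k$ is driven by the vector
$$g_k=\sqrt{\lambda_k}\,u_k+N\gamma_k .$$

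**Lemma 2.1.** *For every realisation of the errors, $\|SQ\|\le\nu$ and $\|QY\|^2\le2\nu$. Moreover, for each $k$,*
$$\lambda_kQ\gamma_k=-Qg_k+SQ\gamma_k-QYU^T\gamma_k, \tag{2}$$
$$\sin\theta_k\le 2\|U\|/\sqrt{\lambda_k}+2\nu/\lambda_k, \tag{3}$$
$$\lambda_d\big(U^T(I-P)U\big)\,|\widehat P\gamma_k|^2\le\gamma_k^T(S+sI)\gamma_k. \tag{4}$$
*Under either condition of Definition 1.3, the right side of (4) has mean $v_k+d$.*

**Proposition 2.2.** *Under Condition A:*

1. *$\mathbb E\|E^TW'\|^2\le C(p+\|W'\|_F^2)$ for every deterministic $W'$ with $n$ rows and $\|W'\|\le1$. In particular $\mathbb E\|U\|^2\le Cp$.*
2. *$\mathbb E\nu^2\le CL^2$.*
3. *$\mathbb E\|U^T(I-P)U-(p-d)I\|^2\le Cpd$.*

Vershynin [17] proved the first moment version of Part 1 for independent entries with more than four moments. Our proof uses the barrier method of Batson, Spielman and Srivastava [4], with the random shifts introduced by Srivastava and Vershynin [16] and refined by Chafaï and Tikhomirov [7]. We view the barrier as a regularised largest eigenvalue, as in [1], and apply a logarithmic version of it to the least squares recursion familiar from Lai and Wei [12].

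For lower bounds and exact constants we also need the length of $(I-P)g_k$ to concentrate. Condition A does not guarantee that the squared length has a finite variance, so we prove this by a discretisation argument.

**Lemma 2.3.** *Under Condition A, for each $k$,*
$$\mathbb E\left(\frac{|(I-P)g_k|}{\sqrt{pv_k}}-1\right)^2\le C\left(p^{-1/6}+v_k^{-1/2}+\frac dp\right).$$

## 3. Rate of convergence of PFC estimates

**Theorem 3.1.** *Suppose that Condition A holds.*

1. *For all $n,p,r,d,F,\beta,\Gamma$ and every $k\le d$,*
$$\mathbb E\sin^2\theta_k\le C\rho_k .$$
2. *Given $\alpha\in(0,1)$, there are $C_0,c>0$, depending only on $\kappa$ and $\alpha$, such that if $p\ge C_0d$ then for every $\ell\le d$,*
$$\mathbb P\Big(D_\ell\ge c\sum_{k=\ell}^d\rho_k\Big)\ge1-\alpha .$$
3. *If $d/p\to0$ and $\lambda_d/L\to\infty$, then*
$$D=(1+o_{\mathbb P}(1))\sum_{k=1}^d\frac{p(\lambda_k+r-d)}{\lambda_k^2}.$$

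Part 1 and Markov's inequality give $\mathbb P(\sin^2\Theta\ge C\rho_d/\alpha)\le\alpha$. In the setting of [11], $p$ is fixed and $\lambda_d$ has order $n$, so $\rho_d=O(1/n)$. We recover both consistency theorems of [11] without normality, symmetry, independent coordinates or distinct eigenvalues. The same rate holds when $r$ grows, even up to $r=n-1$.

When $p\ge C_0d$, Parts 1 and 2 show that $\mathbb ED\asymp\sum_k\rho_k$ and $\mathbb E\sin^2\theta_d\asymp\rho_d$. In that range $\theta_d\to0$ in probability if and only if $\lambda_d/L\to\infty$. Hence, when $d/p\to0$, Part 3 covers every sequence along which PFC is consistent. Up to constants, $\rho_d$ is the Gaussian minimax rate of [6].

The next example shows that Part 2 needs some restriction on $p$.

**Example 3.2.** *Take $p=2$, $d=1$, $r=n-1$, $\lambda_1=n^{3/4}$ and $\Gamma=(1,1)^T/\sqrt2$, with independent random signs as errors. The components $\eta_i$ and $x_i$ of $\epsilon_i$ along and across $\Gamma$ satisfy $x_i\eta_i=0$. Since $I-H$ has rank two, $x^TH\eta=-x^T(I-H)\eta=O_{\mathbb P}(1)$. Thus $|(I-P)g_1|=O_{\mathbb P}(\sqrt{\lambda_1})$, and Equation (9) below gives $D=O_{\mathbb P}(n^{-3/4})$, although $\rho_1\asymp n^{-1/2}$.*

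## 4. Consistency under heavy-tailed errors

With fewer than four moments, one large error can create a spurious leading eigenvector. Whether it does so depends on the leverage of the observation concerned. The relevant scale is
$$T=\Big(p\sum_{i=1}^nh_i^{q/2}\Big)^{2/q},\qquad\text{which satisfies}\qquad (np)^{2/q}\,\frac sn\le T\le(ps)^{2/q} \tag{5}$$
by Jensen's inequality and the bound $h_i\le1$.

**Proposition 4.1.** *Suppose that Condition B holds and $d$ is fixed.*

1. *$\nu=O_{\mathbb P}(L+T)$. Also $\sum_jx_j^2N_{jj}^2=O_{\mathbb P}(s+T^2/p)$, with constants uniform over deterministic unit vectors $x$.*
2. *$|g_k|=O_{\mathbb P}(\sqrt{pv_k}+T/\sqrt p)$.*
3. *If $p\to\infty$, then $U^T(I-P)U/p\to I$ in probability. If also $v_k\to\infty$, then*
$$|(I-P)g_k|=(1+o_{\mathbb P}(1))\sqrt{pv_k}+O_{\mathbb P}(T/\sqrt p).$$

**Theorem 4.2.** *Suppose that Condition B holds and $d$ is fixed.*

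1. *If $\lambda_d/(L+T)\to\infty$, then $D=O_{\mathbb P}\big(\sum_k(pv_k+T^2/p)/\lambda_k^2\big)$.*
2. *If in addition $p\to\infty$ and $T^2=o(p^2v_d)$, then $D/\sum_k\rho_k\to1$ in probability.*
3. *Suppose that the tail index is exactly $q$ and $p\to\infty$. Along any sequence of designs and signals, $D\to0$ in probability if and only if*
$$\frac{\lambda_d}{p+\sqrt{ps}+T}\to\infty .$$

If $p\asymp s\asymp n$, then $T\asymp n^{4/q}$ is much larger than $L$. Taking $\lambda_d=T$, we find that PFC is inconsistent although $\rho_d\to0$. Since $q$ can be arbitrarily close to 4, no moment of lower order can replace the fourth in Theorem 3.1.

If $s\le p^{q-1}$, then $T\le p^2$, so $T^2=o(p^2v_d)$ follows from $\lambda_d/(L+T)\to\infty$. In the setting of Part 3 there are then just two possibilities: either PFC is inconsistent, or its error is asymptotically the same as with normal errors.

## 5. Comparison with the PC algorithm

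Equation (1) also holds for $\mathbb X^T\mathbb X$, with the same $\lambda_k$, if we take $H=I-\mathbf 1\mathbf 1^T/n-W_0W_0^T$ and $s=n-1-d$. All the results above therefore apply to PC.

**Corollary 5.1.** *Let $d$ be fixed, $n,p\to\infty$ and $\lambda_k/n\to\phi_k\in(0,\infty)$.*

1. *Under Condition A, each algorithm is consistent if and only if $p=o(n)$. If $p=o(n)$ and $r/n\to\varrho$, then*
$$\frac{D_{\rm PC}}{D_{\rm PFC}}\to\frac{\sum_k(\phi_k+1)/\phi_k^2}{\sum_k(\phi_k+\varrho)/\phi_k^2}\quad\text{in probability.}$$
2. *Under Condition B with tail index exactly $q$, and with $r$ bounded, PFC is consistent if and only if $p=o(n)$. PC is consistent if and only if $p=o(n^{q/2-1})$.*

The limit in Part 1 exceeds 1 whenever $\varrho<1$, which confirms in this regime the advantage of PFC argued for in [11]. For the signal of Example 2.5 of [11], we have $d=r=1$ and $\phi_1=\sigma_Y^2/\sigma^2$, so the limit is $1+\sigma^2/\sigma_Y^2$. The restriction $\sigma_Y>\sigma$ in Equation (11) of that paper is not needed.

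## Appendix A: Proofs

*Proof of Lemma 2.1.* The matrix $YY^T$ is positive semidefinite with rank at most $d$. Weyl's inequalities give $|\lambda_j(S)|\le\nu$ for $j>d$, so $\|SQ\|\le\nu$. Then $QYY^TQ=QSQ-QNQ$ has norm at most $2\nu$. Applying $Q$, which commutes with $S$, to
$$S\gamma_k=\lambda_k\gamma_k+g_k+YU^T\gamma_k$$
proves (2).

The singular values of $Q\Gamma$ are the $\sin\theta_j$. Hence $\sin\theta_k\le\|Q\Gamma_k\|$, where $\Gamma_k$ consists of the first $k$ columns. Writing (2) for these columns as one matrix identity gives
$$\|Q\Gamma_k\|\le\frac{\|U\|}{\sqrt{\lambda_k}}+\frac{2\nu}{\lambda_k}+\frac{\sqrt{2\nu}\,\|U\|}{\lambda_k}.$$
This proves (3) if $2\nu\le\lambda_k$, and otherwise (3) is trivial.

Finally, $S+sI\succeq YY^T$ and $Y^TY\succeq U^T(I-P)U$. So $S+sI\succeq\lambda_d(U^T(I-P)U)\widehat P$, which gives (4). The stated mean follows from $\mathbb E|Y^T\gamma_k|^2=\lambda_k+d$ and $\mathbb EN=0$. □

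We use the following potential three times. Given a positive definite $m\times m$ matrix $M$ with trace $\delta$, define for symmetric $A$
$$\Phi(A)=\min_{u>\lambda_1(A)}\Big\{u-\operatorname{tr}\Big(M\log\frac{uI-A}{\delta}\Big)\Big\}.$$
The objective is strictly convex and diverges at both ends of the interval. Note that $\Phi(0)=\delta$.

**Lemma A.1.** *Fix $A$, let $u$ be the minimiser, and put $R_t=((u+t)I-A)^{-1}$ for $t\ge0$. Then $\operatorname{tr}(MR_0)=1$, and:*

1. *If $A\succeq0$, then $\Phi(A)\ge\lambda_1(A)/2$. If $M$ is a multiple of $I$, then $\Phi(A)\ge(\lambda_1(A)+\operatorname{tr}A/m)/2$ for every $A$.*
2. *If $t\ge0$ and $A'\prec(u+t)I$, then*
$$\Phi(A')-\Phi(A)\le t+\operatorname{tr}\Big(M\big[\log((u+t)I-A)-\log((u+t)I-A')\big]\Big).$$
3. *Let the random vector $z$ satisfy $\operatorname{Var}(z^TBz)\le\operatorname{tr}(KB^2)$ for all symmetric $B$. For $a>0$, put $\psi(t)=z^TR_tz$ and $\tau=\inf\{t\ge0:\psi(t)\le a\}$. If $\mathbb E\psi(0)\le a/2$, then $\mathbb E\tau\le4\operatorname{tr}(KR_0)/a^2$.*

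*Proof.* The trace identity is the first order condition. For Part 1, $\log x\le x/2$ gives $\Phi(A)\ge u/2+\operatorname{tr}(MA)/(2\delta)$. For Part 2, evaluate the objective for $A'$ at $u+t$, and use $\log(uI-A)\preceq\log((u+t)I-A)$. For Part 3, $\psi$ is nonincreasing, so Chebyshev's inequality gives
$$\mathbb E\tau=\int_0^\infty\mathbb P(\psi(t)>a)\,dt\le\frac4{a^2}\int_0^\infty\operatorname{tr}(KR_t^2)\,dt=\frac{4\operatorname{tr}(KR_0)}{a^2}.\qquad\square$$

We also use the standard decoupling identity
$$\sum_{i\ne l}B_{il}=4\,\mathbb E_J\sum_{i\in J,\ l\notin J}B_{il}, \tag{6}$$
where $J$ is a uniformly random set of indices. By Jensen's inequality, to bound the mean squared norm of the left side it suffices to bound that of the inner sum for each fixed $J$.

*Proof of Proposition 2.2, Part 1.* Symmetrisation costs a factor of 4 and preserves Condition A, so we may assume that $\epsilon_i$ and $-\epsilon_i$ have the same law. Let $w_i^T$ be the rows of $W'$, discarding zero rows. Define
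$$Z_i=\sum_{l\le i}\epsilon_lw_l^T,\qquad \Sigma_i=I+\sum_{l\le i}w_lw_l^T,\qquad A_i=Z_i\Sigma_i^{-1}Z_i^T .$$
As $\Sigma_n\preceq2I$, we have $\|Z_n\|^2\le2\lambda_1(A_n)$. Take $M=\vartheta I_p$ with $\vartheta=100\sqrt\kappa$. By Part 1 of Lemma A.1, it is enough to show that
$$\mathbb E\big[\Phi(A_i)-\Phi(A_{i-1})\mid\epsilon_1,\dots,\epsilon_{i-1}\big]\le\vartheta|w_i|^2. \tag{7}$$

Write $\epsilon=\epsilon_i$, $y=Z_{i-1}\Sigma_{i-1}^{-1}w_i$ and $h=w_i^T\Sigma_{i-1}^{-1}w_i\in(0,|w_i|^2]$. The Sherman–Morrison formula gives
$$A_i-A_{i-1}=\epsilon\epsilon^T-\frac{(\epsilon-y)(\epsilon-y)^T}{1+h}.$$
Form $R_t$ from $A_{i-1}$, so that $\operatorname{tr}R_0=1/\vartheta$. Put $e(t)=h+y^TR_ty$ and $\chi=\min\{1,e(0)\}$. Part 3 of Lemma A.1, with $z=\epsilon$, $K=\kappa I$ and $a=1/(16\chi)$, gives
$$\mathbb E\tau\le1024\kappa\chi^2/\vartheta\le11\sqrt\kappa\,\chi .$$

Let $\psi=\psi(\tau)$, $e=e(\tau)$ and $x=\epsilon^TR_\tau y$, so that $x^2\le\psi e$. Evaluating a $2\times2$ determinant gives
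$$\frac{\det((u+\tau)I-A_i)}{\det((u+\tau)I-A_{i-1})}=\frac{f_+}{1+h},\qquad f_\pm=(1\mp x)^2+(1-\psi)e .$$
Changing the sign of $\epsilon$ preserves $\tau$ and exchanges $f_+$ and $f_-$.

If $\psi\le1/2$, then $f_\pm>0$. If $\psi>1/2$, then $\chi<1$, so $e\le\chi$ and $\psi e\le1/16$, and hence $f_\pm\ge9/16-1/16>0$. The matrix $A_i-A_{i-1}$ has at most one positive eigenvalue, so $(u+\tau)I-A_i$ has at most one nonpositive eigenvalue. Its determinant is positive, so it is positive definite, and Part 2 of Lemma A.1 applies.

Expanding the product gives
$$f_+f_-\ge1+2(1-\psi)e-2x^2\ge1+2e(1-2\psi).$$
If $\psi(0)\le1/16$, then $\tau=0$ and $-\log(f_+f_-)\le-\log(1+\chi)\le-\chi/2$. Otherwise we use the bound $-\log(f_+f_-)\le8\chi\psi(0)$. This is clear if $\psi\le1/2$, and if $\psi>1/2$ it follows from $f_+f_-\ge1-4\psi e\ge3/4$. In every case, therefore,
$$-\log(f_+f_-)\le-\chi/2+16\chi\psi(0).$$
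By symmetry and $\mathbb E\psi(0)=1/\vartheta$, the left side of (7) is at most
$$11\sqrt\kappa\,\chi+\vartheta\log(1+h)-\vartheta\chi/4+8\chi\le\vartheta h .$$
This proves (7).

*Part 2.* Now let $w_i^T$ be the rows of $W$, and split
$$N=\sum_{i\ne l}H_{il}\epsilon_i\epsilon_l^T+\sum_ih_i(\epsilon_i\epsilon_i^T-I).$$
For the first sum, (6) leads to $Z_JZ_{J^c}^T$, where $Z_J=\sum_{i\in J}\epsilon_iw_i^T$. The matrix with rows $(Z_{J^c}w_i)^T$, $i\in J$, has rank at most $p$ and norm at most $\|Z_{J^c}\|$. Using Part 1 conditionally on $Z_{J^c}$, and then again for $Z_{J^c}$ itself, gives
$$\mathbb E\|Z_JZ_{J^c}^T\|^2\le Cp\,\mathbb E\|Z_{J^c}\|^2\le Cp(p+s).$$

For the second sum, by symmetrisation it suffices to bound $\mathbb E\|A_n\|^2$, where now $A_i=\sum_{l\le i}\pm h_l\epsilon_l\epsilon_l^T$ with independent random signs. Take $M=\vartheta I_p$ with $\vartheta=4+\sqrt{s/p}$. At a step with $h_i>0$, use Lemma A.1 with $z=\epsilon_i$ and $a=1/(2h_i)$. After averaging over the sign, the increment of $\Phi$ is at most
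$$\tau-\tfrac\vartheta2\log\big(1-h_i^2\psi(\tau)^2\big)\le\tau+\vartheta h_i^2\psi(0)^2 .$$
Since $\mathbb E\tau\le16\kappa h_i^2/\vartheta$ and $\mathbb E\psi(0)^2\le(1+\kappa)/\vartheta^2$, we obtain
$$\mathbb E\Phi(A_n)\le\vartheta p+18\kappa s/\vartheta\le CL.$$
As $\mathbb E\operatorname{tr}A_n=0$, it follows that $\mathbb E\lambda_1(\pm A_n)\le CL$. Further,
$$\|A_n\|\le\lambda_1(A_n)+\lambda_1(-A_n)+|\operatorname{tr}A_n|/p,$$
and the last term has second moment at most $(1+\kappa)s$. Thus $\mathbb E\|A_n\|\le CL$.

The Hoffmann-Jørgensen inequality [14, Theorem 6.20] states that independent centred random elements $\xi_i$ of a normed space satisfy
$$\mathbb E\Big\|\sum\xi_i\Big\|^2\le C\Big(\mathbb E\Big\|\sum\xi_i\Big\|\Big)^2+C\,\mathbb E\max_i\|\xi_i\|^2$$
with an absolute constant. Here $\max_ih_i^2|\epsilon_i|^4\le2p^2+2\sum_ih_i^2(|\epsilon_i|^2-p)^2$, which has mean at most $2p^2+2\kappa ps$. Part 2 follows.

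*Part 3.* Let $w_i^T$ be the rows of $W_0$, and $x_i=(I-P)\epsilon_i$. The matrix in question is
$$\sum_i\big(|x_i|^2-(p-d)\big)w_iw_i^T+\sum_{i\ne l}\langle x_i,x_l\rangle w_iw_l^T .$$
The first sum has mean squared Frobenius norm at most $\kappa pd$. For the second, (6) leads to $U_J^T(I-P)U_{J^c}$, where $U_J=\sum_{i\in J}\epsilon_iw_i^T$. Given $U_J$, choose a $p\times d$ isometry $\Pi$ whose range contains the columns of $(I-P)U_J$. The norm to be bounded is at most $\|U_J\|\,\|\Pi^TU_{J^c}\|$. The vectors $\Pi^T\epsilon_l$, $l\notin J$, satisfy Condition A in $\mathbb R^d$, so two applications of Part 1 give the bound $Cpd$. □

*Proof of Lemma 2.3.* Drop the index $k$, and let $a$ be the corresponding column of $W_0$, so that $Ha=0$. With $x_i=(I-P)\epsilon_i$ and $\eta_i=\gamma^T\epsilon_i$,
$$(I-P)g=\sum_ix_i(\sqrt\lambda\,a+H\eta)_i .$$
This vector has mean zero. Condition A gives $\mathbb E\eta_i^4\le1+\kappa$ and $\operatorname{Var}|x_i|^2\le\kappa p$.

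Let $m=\lceil p^{1/3}\rceil$. Assign each $\eta_i$ to one of its $m$ quantile cells, splitting atoms by independent randomisation so that every cell has probability $1/m$. Let $\mathcal G$ be generated by the cell labels, and put $\bar\eta_i=\mathbb E(\eta_i|\mathcal G)$ and $\bar x_i=\mathbb E(x_i|\mathcal G)$. The observations remain independent given $\mathcal G$. Conditioning multiplies the mean of a nonnegative function of $\epsilon_i$ by at most $m$, so $\mathbb E(x_ix_i^T|\mathcal G)\preceq mI$ and $|\bar x_i|^2\le m$.

Clipping $\eta_i$ to $[-t,t]$ changes it by at most $(1+\kappa)/t^2$ in mean square. The oscillations of the clipped variable over the cells sum to at most $2t$, so it is within $4t^2/m$ in mean square of a function of the label. Taking $t=m^{1/4}$ gives $\mathbb E(\eta_i-\bar\eta_i)^2\le Cm^{-1/2}$. By Cauchy–Schwarz applied to $|x_i|^2-(p-d)$, it follows that
$$\mathbb E|x_i|^2(\eta_i-\bar\eta_i)^2\le C(pm^{-1/2}+\sqrt p).$$

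For independent pairs $(\xi_i,\zeta_i)$ of centred vectors and centred scalars, let $\mathcal B(\xi,\zeta)$ be $\sum_{i,l}H_{il}\xi_i\zeta_l$ minus its mean. Terms belonging to different sets $\{i,l\}$ are orthogonal, and $\|H\|_F^2=s$. Hence
$$\mathbb E|\mathcal B(\xi,\zeta)|^2\le2s\max_i\mathbb E|\xi_i|^2\max_i\mathbb E\zeta_i^2+s\max_i\mathbb E|\xi_i|^2\zeta_i^2 .$$
Put $y=\sqrt\lambda\,a+H\bar\eta$ and $g^*=\sum_iy_i(x_i-\bar x_i)$, which has mean zero. Then
$$(I-P)g-g^*=\sqrt\lambda\sum_ia_i\bar x_i+\mathcal B(x,\eta-\bar\eta)+\mathcal B(\bar x,\bar\eta).$$
This difference has mean square at most $Cv(pm^{-1/2}+\sqrt p+m)\le Cvp^{5/6}$.

Given $\mathcal G$, the vector $y$ is fixed, and the $x_i-\bar x_i$ are independent and centred with covariances at most $mI$. Also
$$\mathbb E\big(\big||x_i-\bar x_i|^2-p\big|\,\big|\,\mathcal G\big)\le\sqrt{m\kappa p}+3m+d .$$
The cross terms in $|g^*|^2$ have conditional second moment at most $2pm^2|y|^4$. Since $\mathbb E|y|^2\le v$, we get
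$$\mathbb E\big||g^*|^2-p|y|^2\big|\le Cv(m\sqrt p+d).$$
Finally, $|y|^2=\lambda+\bar\eta^TH\bar\eta$ has variance at most $Cs$ and mean within $Csm^{-1/2}$ of $v$. The lemma follows from these bounds, the inequality $(\sqrt t-1)^2\le|t-1|$ and the triangle inequality. □

*Proof of Theorem 3.1, Part 1.* Equation (3) and Proposition 2.2 give
$$\mathbb E\sin^2\theta_k\le C\big(p/\lambda_k+(p^2+ps)/\lambda_k^2\big).$$
If $\rho_k<1$, then $p<\lambda_k$ and this is at most $C\rho_k$. If $\rho_k=1$, the claim is trivial.

*Part 2.* Put $\delta=\alpha/32$. Split $\{\ell,\dots,d\}$ into the set $I_0$ where $v_k\le\delta p$ and its complement $J$. It suffices to bound $D_\ell$ below by a multiple of the sum of $\rho_k$ over each nonempty set. By Ky Fan's maximum principle, the sum of $|Q\gamma_k|^2$ over either set is at most $D_\ell$.

Take $C_0\ge1/\delta$. By Part 3 of Proposition 2.2, $\lambda_d(U^T(I-P)U)\ge p/2$ except with probability $C/C_0$. On this event, (4) bounds $\sum_{I_0}|\widehat P\gamma_k|^2$ by a variable with mean at most $4\delta|I_0|$. By Markov's inequality,
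$$D_\ell\ge|I_0|/2\ge\tfrac12\sum_{k\in I_0}\rho_k$$
except with probability $\alpha/4+C/C_0$.

For $k\in J$, put $\omega_k=1/(\lambda_k+L)$. Let $G$ have columns $\omega_kg_k$, and let $V=\sum_J\omega_k^2pv_k$. On $J$ we have $L^2\le4pv_k/\delta$, so $V\ge(\delta/10)\sum_J\rho_k$. By (2),
$$|Qg_k|\le(\lambda_k+\nu)|Q\gamma_k|+\sqrt{2\nu}\,|U^T\gamma_k| .$$
The nonzero singular values of $\widehat P-P$ are the nonzero $\sin\theta_k$, each repeated twice. As $G$ has rank at most $d-\ell+1$,
$$\|(\widehat P-P)G\|_F\le\sqrt{2D_\ell}\,\|G\|,\qquad\text{where}\quad\|G\|\le\|U\|/\sqrt L+\nu/L .$$
Writing $(I-P)G=QG+(\widehat P-P)G$, we obtain the deterministic bound
$$\|(I-P)G\|_F\le\Big(1+\frac{3\nu}L+\frac{2\|U\|}{\sqrt L}\Big)\sqrt{D_\ell}+\Big(2\nu\sum_{k\in J}\omega_k^2|U^T\gamma_k|^2\Big)^{1/2}. \tag{8}$$

By Proposition 2.2, there is $a=a(\kappa,\alpha)$ such that $\max(\nu,\|U\|^2)\le aL$ except with probability $\alpha/4$. On this event the square of the last term in (8) is bounded by a variable with mean
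$$2aLd\sum_J\omega_k^2\le8aV/(\delta C_0).$$
Here we used $\mathbb E|U^T\gamma_k|^2=d$ and $L\ge p$. Since $p\ge C_0$ and $v_k\ge\delta C_0$ on $J$, Lemma 2.3 shows that $\mathbb E(\|(I-P)G\|_F-\sqrt V)^2/V$ tends to zero, uniformly, as $C_0\to\infty$. For large $C_0$, Equation (8) therefore gives $D_\ell\ge cV$ except with probability $\alpha/2$. Increasing $C_0$ until $C/C_0\le\alpha/4$ completes the proof.

*Part 3.* Now let $G$ have columns $g_k/\lambda_k$ for $1\le k\le d$, so that $\|G\|\le\|U\|/\sqrt{\lambda_d}+\nu/\lambda_d$. Equation (2) reads
$$Q\Gamma=-QG+SQ\Gamma\Lambda^{-1}-QYU^T\Gamma\Lambda^{-1}.$$
Since $\|Q\Gamma\|_F^2=D$ and $\|\widehat P-P\|_F^2=2D$, we deduce that
$$\Big|\sqrt D-\|(I-P)G\|_F\Big|\le\Big(\frac{3\nu}{\lambda_d}+\frac{2\|U\|}{\sqrt{\lambda_d}}\Big)\sqrt D+\sqrt{2\nu}\,\|U^T\Gamma\Lambda^{-1}\|_F . \tag{9}$$
By Proposition 2.2, the coefficient of $\sqrt D$ on the right is $o_{\mathbb P}(1)$. The square of the last term is $O_{\mathbb P}(Ld\sum_k\lambda_k^{-2})=o_{\mathbb P}(\sum_kp/\lambda_k)$. Lemma 2.3 gives $\|(I-P)G\|_F^2=(1+o_{\mathbb P}(1))\sum_kpv_k/\lambda_k^2$, and the result follows. □

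For heavy tails we need a bound that depends on the sum of the fourth moments rather than their maximum, as Latała's inequality [13] does for independent entries.

**Lemma A.2.** *Let $z_1,\dots,z_p\in\mathbb R^m$ be independent, with $\mathbb Ez_jz_j^T\preceq I$. Suppose that $\operatorname{Var}(z_j^TBz_j)\le\operatorname{tr}(KB^2)$ for all symmetric $B$, where $K\succeq0$ is nonzero. Then*
$$\mathbb E\Big\|\sum_jz_jz_j^T\Big\|\le8m+4p+34\sqrt{p\operatorname{tr}K}.$$

*Proof.* Take $M=4I+\eta K$ with $\eta=\sqrt{p/\operatorname{tr}K}$, and add the vectors one at a time. At each step $\operatorname{tr}R_0\le1/4$ and $\operatorname{tr}(KR_0)\le1/\eta$. Lemma A.1 with $a=1/2$ gives $\mathbb E\tau\le16/\eta$. Integrating the Sherman–Morrison formula gives
$$\log((u+\tau)I-A)-\log((u+\tau)I-A-zz^T)=\int_\tau^\infty\frac{R_tzz^TR_t}{1-\psi(t)}\,dt\preceq2\int_0^\infty R_tzz^TR_t\,dt .$$
The trace of $M$ times the right side has mean at most $2\operatorname{tr}(MR_0)=2$. The final potential therefore has mean at most $\operatorname{tr}M+p(2+16/\eta)$, and Part 1 of Lemma A.1 finishes the proof. □

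*Proof of Proposition 4.1, Part 1.* We may assume that $s\ge1$, and discard observations with $h_i=0$. Given $\alpha\in(0,1)$, choose $a$ with $ba^{-q/2}=\alpha$. Constants in this part may depend on $\alpha$. Put $t_i=\sqrt{aT/h_i}$, so that $b\sum_it_i^{-q}=\alpha/p$. The event $\Omega$ that $|\epsilon_{ij}|\le t_i$ for all $i,j$ has probability at least $1-\alpha$.

Write $\epsilon_{ij}1\{|\epsilon_{ij}|\le t_i\}=\epsilon'_{ij}+m_{ij}$, where $m_{ij}$ is the mean. Cauchy–Schwarz and integration of the tail bound give
$$m_{ij}^2\le bt_i^{-q},\qquad0\le1-\operatorname{Var}\epsilon'_{ij}\le Ct_i^{2-q},\qquad\mathbb E(\epsilon'_{ij})^4\le\mu_i:=Ct_i^{4-q}.$$
Consequently
$$\sum_im_{ij}^2\le\frac1p,\qquad\sum_ih_i(1-\operatorname{Var}\epsilon'_{ij})\le\frac{CT}p,\qquad\sum_ih_i^2\mu_i\le\frac{CT^2}p .$$

Let $w_i^T$ be the rows of $W$, and let $Z$ have the independent rows $z_j^T=\sum_i\epsilon'_{ij}w_i^T$. For symmetric $B$,
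$$\operatorname{Var}(z_j^TBz_j)\le2\|B\|_F^2+\sum_i\mu_i(w_i^TBw_i)^2\le\operatorname{tr}(KB^2),\qquad K=2I+\sum_i\mu_ih_iw_iw_i^T .$$
Here $\operatorname{tr}K\le C(s+T^2/p)$. It follows that
$$\mathbb E(|z_j|^2-s)^2\le C(s+T^2/p). \tag{10}$$
Summing over $j$ bounds the mean squared norm of the diagonal of $ZZ^T-sI$ by $C(L+T)^2$.

For the off-diagonal part, use (6), with $Z_J$ now denoting the rows of $Z$ in $J$. Given $Z_J\ne0$, the vectors $Z_Jz_j/\|Z_J\|$, $j\notin J$, have dimension at most $p$. They satisfy the hypotheses of Lemma A.2 with $K$ replaced by $Z_JKZ_J^T/\|Z_J\|^2$. Hence
$$\mathbb E\big(\|Z_JZ_{J^c}^T\|^2\mid Z_J\big)\le Cp\|Z_J\|^2+C\operatorname{tr}(Z_JKZ_J^T).$$
By Lemma A.2 again, the mean of the right side is at most
$$Cp\big(p+s+\sqrt{p\operatorname{tr}K}\big)+Cp\operatorname{tr}K\le C(L+T)^2 .$$

On $\Omega$ we have $E^TW=Z+\Xi$, where $\Xi$ is deterministic and its rows have squared length at most $1/p$. The correction $Z\Xi^T+\Xi Z^T+\Xi\Xi^T$ has mean squared Frobenius norm at most $Cp$, and its diagonal entries have second moments at most $C$. Together with (10), this proves Part 1.

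*Parts 2 and 3.* Drop the index $k$, and write $g=g^\circ+\operatorname{diag}(N)\gamma$. Part 1 bounds the second term by $O_{\mathbb P}(\sqrt s+T/\sqrt p)$. If $E_j$ is the $j$th column of $E$ and $a$ is the relevant column of $W_0$, then
$$g_j^\circ=\langle E_j,y_j\rangle,\qquad y_j=\sqrt\lambda\,a+H\sum_{l\ne j}(\gamma)_lE_l .$$
The vector $y_j$ is independent of $E_j$, and $\mathbb E|y_j|^2\le v$. So $\mathbb E|g^\circ|^2\le pv$, which proves Part 2.

Clip every error entry to $[-t,t]$ and standardise it, marking the resulting quantities with a tilde. Condition B gives $\mathbb E(\epsilon_{ij}-\tilde\epsilon_{ij})^2\le\delta_t$ for all $i,j$, where $\delta_t\to0$ as $t\to\infty$. The same independence gives
$$\mathbb E|g^\circ-\tilde g^\circ|^2\le4\delta_tpv,\qquad\mathbb E\|U-\tilde U\|_F^2\le\delta_tpd .$$
For fixed large $t$, the new errors satisfy Condition A, and $\mathbb E|\operatorname{diag}(\tilde N)\gamma|^2\le C_ts=o(pv)$. Apply Lemma 2.3 and Part 3 of Proposition 2.2 to these errors, and then let $t\to\infty$. This proves Part 3. □

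*Proof of Theorem 4.2.* We have $\mathbb E\|U\|_F^2=pd$ and $\nu=O_{\mathbb P}(L+T)$. If $\lambda_d/(L+T)\to\infty$, the coefficient of $\sqrt D$ on the right of (9) is therefore $o_{\mathbb P}(1)$, and the square of the last term is $o_{\mathbb P}(\sum_kp/\lambda_k)$. Parts 1 and 2 now follow from Parts 2 and 3 of Proposition 4.1. Part 1 gives sufficiency in Part 3.

For necessity, suppose that $D\to0$ in probability but $\lambda_d\le C_1(L+T)$ along a subsequence. On a further subsequence, one of the following three cases holds. Write $\gamma=\gamma_d$.

*Case 1: $v_d/p\to0$.* Equation (4) and Part 3 of Proposition 4.1 give $|\widehat P\gamma|\to0$ in probability, which contradicts $D\to0$.

*Case 2: $v_d\ge\delta p$ for some $\delta\in(0,1)$, and $T=O(L)$.* Here $\nu=O_{\mathbb P}(L)$, $\lambda_d=O(L)$ and $L^2\le4pv_d/\delta$. Apply (8) with $\ell=d$ and $J=\{d\}$. By Proposition 4.1, its left side is $(1+o_{\mathbb P}(1))\sqrt{pv_d}/(\lambda_d+L)$, which stays away from zero. Its right side is $o_{\mathbb P}(1)$, a contradiction.

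*Case 3: $T/L\to\infty$.* Here $\nu=O_{\mathbb P}(T)$, and eventually $\lambda_d\le2C_1T$. The off-diagonal part of $\gamma^TN\gamma$ has second moment at most $2s$. Its diagonal part is $O_{\mathbb P}(\sqrt s+T/\sqrt p)$, by Cauchy–Schwarz and Proposition 4.1. Since $|Y^T\gamma|\le\sqrt{\lambda_d}+O_{\mathbb P}(1)$,
$$\lambda_d(S)|\widehat P\gamma|^2-\nu|Q\gamma|^2\le\gamma^TS\gamma\le2C_1T+o_{\mathbb P}(T).$$
As $|Q\gamma|\to0$ in probability, we deduce that $\lambda_d(S)\le2C_1T+o_{\mathbb P}(T)$.

The set $\mathcal J=\{j:P_{jj}\le2d/p\}$ has at least $p/2$ elements. For $j\in\mathcal J$, the coordinate vector $e_j$ satisfies $|\widehat Pe_j|\le\sin\theta_d+\sqrt{2d/p}$. Since $QNQ\preceq QSQ\preceq\lambda_d(S)Q$,
$$N_{jj}\le\max\{\lambda_d(S),0\}+2\nu|\widehat Pe_j| .$$
Setting $t=3C_1T$, we conclude that
$$\mathbb P\Big(\max_{j\in\mathcal J}N_{jj}\ge t\Big)\to0. \tag{11}$$

The $N_{jj}$ are independent, so to contradict (11) it suffices to show that $\mathbb P(N_{jj}\ge t)\ge c/p$. Constants here may depend on $C_1$. Fix $j$, and for $h_i>0$ let $\mathcal E_i=\{h_i\epsilon_{ij}^2>2t\}$. Since $t\to\infty$ and the tail index is exactly $q$, the definition of $T$ gives
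$$c/p\le\sum_i\mathbb P(\mathcal E_i)\le C/p .$$
Write
$$N_{jj}=h_i\epsilon_{ij}^2+2\sqrt{h_i}\,\epsilon_{ij}\zeta_i+N^{(i)},\qquad\zeta_i=h_i^{-1/2}\sum_{l\ne i}H_{il}\epsilon_{lj}.$$
The pair $(\zeta_i,N^{(i)})$ does not involve $\epsilon_{ij}$, and $\mathbb E\zeta_i^2\le1$. Also $\mathbb E|N_{jj}-N^{(i)}|\le3$. By Proposition 4.1, $\mathbb P(N^{(i)}<-t/2)\to0$ uniformly in $i$ and $j$. Thus the event
$$\mathcal F_i=\{N^{(i)}\ge-t/2,\ |\zeta_i|\le4\}\cap\bigcap_{l\ne i}\mathcal E_l^c$$
eventually has probability at least $1/2$, and it is independent of $\mathcal E_i$. The events $\mathcal E_i\cap\mathcal F_i$ are disjoint, and for large $t$ each of them implies $N_{jj}\ge t$. Hence $\mathbb P(N_{jj}\ge t)\ge c/(2p)$, as required. □

*Proof of Corollary 5.1.* For both algorithms $s\le n$, so $\rho_d\asymp\min(1,p/n)$. Parts 1 and 2 of Theorem 3.1 give the consistency criterion, and Part 3 gives the ratio. Under Condition B, Equation (5) shows that $L+T\asymp p$ for PFC with bounded $r$, while $L+T\asymp p+(np)^{2/q}$ for PC. Part 3 of Theorem 4.2 gives the two thresholds. □
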